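# The Chvátal rank of the gap inequalities for the max-cut problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that $\Theta(n^{5/2}\log n)$ rounds of Chvátal–Gomory rounding are necessary and sufficient to derive all gap inequalities for the max-cut problem on $n$ vertices from the positive semidefinite inequalities. More precisely, relative to the semidefinite relaxation: (i) an inequality with gap $\gamma$ has Chvátal rank $O(n^{3/2}\log(\gamma+2))$; (ii) for large $n$ and $2^n\le\Gamma\le n^n$, some inequality with gap at most $\Gamma$ has rank $\Omega(n^{3/2}\log\Gamma)$. We also show that all gap inequalities follow from finitely many valid inequalities whose coefficients have $O(n\log n)$ bits.

*Keywords:* Max-cut problem; Cutting planes; Chvátal rank

## 1. Introduction

In the *max-cut* problem, one splits the $n$ vertices of a weighted graph into two parts so as to maximize the weight of the edges between them. Exact algorithms rely on valid inequalities for the associated *cut polytope*, which is treated at length in [9].

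Each integer vector $b$ yields a *positive semidefinite* (psd) inequality for this polytope, whose right-hand side can be strengthened in two ways. Rounding it down gives a *rounded psd* inequality. Replacing it by its best possible value gives a *gap* inequality, as introduced by Laurent and Poljak [15]. Galli, Kaparis and Letchford [11] proved that, unless $\mathcal{NP}=\mathrm{Co}\,\mathcal{NP}$, the rounded psd inequalities do not imply the gap inequalities.

Rounding can be repeated, however, and repeated rounding eventually yields every valid inequality. The number of rounds required, called the *Chvátal rank*, is therefore a natural measure of the distance between the two classes. We determine it up to a constant factor. For large $n$ and every $\Gamma\ge 2^n$, the largest rank of a gap inequality with gap at most $\Gamma$, starting from the psd inequalities, is
$$\Theta\big(n^{3/2}\min\{\log\Gamma,\ n\log n\}\big).\tag{1}$$
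The whole class thus has rank $\Theta(n^{5/2}\log n)$, which is superlinear in the number $\binom n2$ of variables. This bound for the whole class also holds when one starts from the triangle inequalities. No complexity assumption is needed. The inequalities that attain the lower bound are obtained probabilistically.

Throughout, $\log$ has base 2 and all implied constants are absolute. For a matrix $M$, we write $\|M\|$ for the largest singular value and $\|M\|_*$ for the sum of the singular values (the *nuclear norm*).

Section 2 recalls earlier work. The upper bound is proved in Section 3. Section 4 prepares the ingredients of the lower bound, which is proved in Section 5, where some consequences and open questions also appear.

## 2. Literature review

A vector $z\in\{\pm1\}^n$ determines a cut, with incidence vector $x(z)$ given by $x(z)_{ij}=(1-z_iz_j)/2$. The cut polytope $\mathrm{CUT}_n$ is the convex hull of these vectors. To any $x\in\mathbb R^{\binom n2}$ we associate the symmetric matrix $X$ with $X_{ii}=1$ and $X_{ij}=1-2x_{ij}$.

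For $b\in\mathbb Z^n$, let $\sigma(b)=\sum_ib_i$, and let $\gamma(b)=\min\{|b^Tz|:z\in\{\pm1\}^n\}$ be the *gap* of $b$. The gap inequality [15] is
$$\sum_{i<j}b_ib_jx_{ij}\le\frac{\sigma(b)^2-\gamma(b)^2}{4},\qquad\text{or equivalently}\qquad b^TXb\ge\gamma(b)^2.\tag{2}$$
The psd inequalities have right-hand side $\sigma(b)^2/4$ and define the relaxation $P=\{x:X\succeq0\}$ [14]. The rounded psd inequalities have $\sigma(b)$ odd and right-hand side $\lfloor\sigma(b)^2/4\rfloor$. They include the triangle inequalities, which define the polytope $\mathrm{MET}_n$. Besides the result quoted above, it is shown in [11] that gap inequalities with polynomially bounded coefficients do not imply the others, again unless $\mathcal{NP}=\mathrm{Co}\,\mathcal{NP}$.

The *Chvátal closure* [3] of a compact convex set $K$ is
$$K'=\{x\in K:\ c^Tx\le\lfloor\max\nolimits_{x'\in K}c^Tx'\rfloor\ \text{ for all integer vectors }c\}.$$
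Put $K^{(0)}=K$ and $K^{(t+1)}=(K^{(t)})'$. The *rank* of a valid inequality for $\mathrm{CUT}_n$ will mean the least $t$ such that it holds on $P^{(t)}$. Rounded psd inequalities have rank at most one.

For polytopes in $[0,1]^N$, a polynomial number of rounds always gives the integer hull [2]. Eisenbrand and Schulz [10] proved the bound $O(N^2\log N)$. Del Pia [7] recently obtained $O(N^2)$, also for compact convex sets, which gives $O(n^4)$ in our setting. Rothvoß and Sanità [16] constructed special polytopes that need $\Omega(N^2)$ rounds. Chvátal, Cook and Hartmann [4] gave lower bounds for standard formulations of several problems, including max-cut, but none of these exceeds the dimension.

Rounding of semidefinite relaxations is studied in [6,8]. For integer quadratic programs, facets that one round cannot produce are identified in [19]. None of these results determines the rank of the gap inequalities.

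Three known tools will be used.

**Theorem 1** (Dadush, Dey & Vielma [5]; Schrijver [17, Section 23.1]). *The closure of a compact convex set is a rational polytope. If $F$ is a face of a rational polytope $K$, then $F'=K'\cap F$.*

**Theorem 2** (see [18, Sections 4.4, 7.3 and 7.4]).

(a) *A random symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, have mean zero and lie in $[-1,1]$ has norm $O(\sqrt n)$ with positive probability.*

(b) *For $h\le m$, the $h\times m$ matrices of nuclear norm at most $\nu$ can be covered by $\exp(O(\nu^2m/r^2))$ balls of radius $r$ in the Frobenius norm.*

Part (b) is Sudakov's inequality, applied to a set of Gaussian width at most $2\nu\sqrt m$.

**Theorem 3** (after Krivine [13]). *If $W$ is symmetric with zero diagonal and $\|W\|\le1/2$, then there are random signs $\chi_i$ with $\mathbb E\chi_i\chi_j=W_{ij}$ for all $i\ne j$.*

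Indeed, $\|\cdot\|$ is submultiplicative for entrywise products, so the entrywise sine of $\pi W/2$ has norm at most $\sinh(\pi/4)<1$. Take the signs of a Gaussian vector with covariance $I+\sin(\pi W/2)$ and apply the arcsine formula.

## 3. On deriving gap inequalities by rounding

For a compact convex set $K\supseteq\mathrm{CUT}_n$, define the *excess* of a vector $w$ as
$$\mathrm{exc}(w,K)=\max_{x\in K}w^Tx-\max_{x\in\mathrm{CUT}_n}w^Tx.$$
The first two lemmas adapt the face induction and the scaling method of [10].

**Lemma 1.** *Let $K\supseteq\mathrm{CUT}_n$ be a rational polytope contained in $P$ or in $\mathrm{MET}_n$. If $c$ is an integer vector, $g$ is an integer and $\mathrm{exc}(c,K)\le g$, then $\mathrm{exc}(c,K^{(2n+2g)})=0$.*

**Proof.** Let $c_0$ be the maximum of $c^Tx$ on $\mathrm{CUT}_n$. For $0\le k\le n-1$, let $F$ be a face of the unit cube obtained by fixing each $x_{1i}$ with $i\ge k+2$ at 0 or 1. We show by induction on $k+j$ that, for $0\le j\le g$,
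$$c^Tx\le c_0+g-j\quad\text{on }K^{(2k+2j)}\cap F.$$
For $j=0$ this is the hypothesis. For $k=0$, either the psd or the triangle inequalities force $K\cap F$ to consist of a single cut.

Otherwise, put $t=2(k+j-1)$ and $\delta=c_0+g-j+1$. By induction, $c^Tx\le\delta$ on $K^{(t)}\cap F$, and $c^Tx\le\delta-1$ at those points of this set that have $x_{1,k+1}\in\{0,1\}$. Hence $0<x_{1,k+1}<1$ throughout the face $K^{(t)}\cap F\cap\{c^Tx=\delta\}$, and the closure of this face is empty. By Theorem 1, $c^Tx<\delta$ on $K^{(t+1)}\cap F$. By Theorem 1 again, $c^Tx\le\delta-1$ on $K^{(t+2)}\cap F$. The lemma is the case $k=n-1$, $j=g$. □

**Lemma 2.** *There is an integer $T=O(n^{3/2})$ such that $\mathrm{exc}(w,P^{(t+T)})\le\frac12\mathrm{exc}(w,P^{(t)})$ for all real $w$ and all $t\ge1$. Consequently, a valid inequality with integer left-hand side $c^Tx$ has rank $O(n^{3/2}\log(\mathrm{exc}(c,P)+2))$.*

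**Proof.** Round the entries of $w$ independently to adjacent integers, with mean-zero errors, to obtain $c$. Let $M$ be the symmetric matrix of errors, with zero diagonal. By Theorem 2(a), some outcome has $\|M\|=O(\sqrt n)$. For $x\in P$, we have $|\langle M,X\rangle|\le n\|M\|$. So $(c-w)^Tx$ varies over $P$ by at most an integer $\Delta=O(n^{3/2})$ that does not depend on $w$. On every $P^{(t)}$, the excesses of $c$ and $w$ then differ by at most $\Delta$.

If $\mathrm{exc}(w,P^{(t)})$ is positive, scale $w$ so that it equals $2\Delta$, and round as above. Then $\mathrm{exc}(c,P^{(t)})\le3\Delta$. By Lemma 1, after $T=2n+6\Delta$ more rounds the excess of $c$ is zero, and that of $w$ is at most $\Delta$.

For the second statement, halve the excess until it is less than one, and round once more. □

For the inequality (2), the excess on $P$ is at most $\gamma(b)^2/4$. This gives no bound in terms of $n$ alone, because the gap can be arbitrarily large. The next result removes the difficulty.

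**Theorem 4.** *Every gap inequality is a non-negative linear combination of valid inequalities of the form $u^TXv\ge\delta\delta'$, where $\delta$, $\delta'$ and the entries of $u$ and $v$ are integers of absolute value at most $n^{n/2}$.*

**Proof.** From each pair $\{z,-z\}$ of sign vectors, choose one with $b^Tz\ge\gamma(b)$. The chosen set $Z$ spans $\mathbb R^n$, so the cone
$$\{(u,\delta):\ \delta\ge0,\ \ z^Tu\ge\delta\ \ (z\in Z)\}$$
is pointed. By Cramer's rule and Hadamard's inequality, its extreme rays have integer generators $(u_k,\delta_k)$ with entries of absolute value at most $n^{n/2}$. Write $(b,\gamma(b))=\sum_k\theta_k(u_k,\delta_k)$ with $\theta_k\ge0$. Then
$$b^TXb-\gamma(b)^2=\sum_{k,l}\theta_k\theta_l\,(u_k^TXu_l-\delta_k\delta_l).$$
Finally, $(u_k^Tz)(u_l^Tz)\ge\delta_k\delta_l$ holds for $z\in Z$, and hence for all sign vectors. □

**Theorem 5.** *The gap inequality (2) has rank $O\big(n^{3/2}\min\{\log(\gamma(b)+2),\ n\log n\}\big)$.*

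**Proof.** The first bound is Lemma 2 applied to (2). The inequalities in Theorem 4, written in terms of $x$, have integer coefficients of size $n^{O(n)}$, and so have excess $n^{O(n)}$ on $P$. Lemma 2 applied to them gives the second bound. □

## 4. On the ingredients of the lower bound

The plan is to build a gap inequality that says "an odd integer has square at least one". The odd integer will be the value of a linear form with fractional coefficient vectors $\alpha$ and $\beta$. Any cut that makes fast progress towards this inequality will have to contain an integer matrix close to a multiple of $\alpha\beta^T$. In this section, we choose $\alpha$ and $\beta$ so that such a matrix cannot exist over a very wide range of multiples.

Let $\ell$ be a sufficiently large integer, and put $h=\ell^2$ and $m=50h$. Fix a prime $Q$ with $2^{4h}<Q<2^{4h+1}$. Fix also a power of two $d=2^p$, put $L=pd$, and assume that
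$$d\le m\le L.\tag{3}$$
Note that $L\le m\log m$.

**Lemma 3.** *There are $\xi_1,\dots,\xi_{2\ell}\in[0,1)\cap2^{-L}\mathbb Z$ with the following property. For every real $\rho\in[1,2^{L-4h}]$, there is a set $I$ of $\ell$ indices such that*
$$\mathrm{dist}\Big(\rho\sum_{i\in I}\nu_i\xi_i,\ \mathbb Z\Big)\ge2^{1-3h}\tag{4}$$
*for all non-zero $\nu\in\mathbb Z^I$ with $\|\nu\|_\infty<2^\ell$.*

**Proof.** First draw the $\xi_i$ independently and uniformly from $[0,1)$, and fix $\rho$ in the grid $[1,2^L]\cap2^{-4h}\mathbb Z$. Scan the indices in order until $\ell$ have been accepted. Accept an index if adding it to $I$ preserves (4) with the larger right-hand side $2^{2-3h}$.

When $i$ is considered, at most $2^{h+\ell}$ vectors $\nu$ with $\nu_i\ne0$ must be checked. For each, $\rho\nu_i\xi_i$ is uniform on an interval of length at least one, so the check fails with probability at most $2^{4-3h}$. Thus, given the past, $i$ is rejected with probability at most $2^{-h}$. The probability of $\ell$ or more rejections is at most $2^{2\ell-h\ell}$. The grid has only $2^{O(h\log h)}$ points, so some choice of $\xi$ works for all of them.

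Now round each $\xi_i$ down to a multiple of $2^{-L}$, and compare a real $\rho\in[1,2^{L-4h}]$ with the grid point at or just below it. Each product $\rho\xi_i$ changes by at most $2^{1-4h}$. The quantity in (4) therefore changes by at most $\ell2^{\ell+1-4h}\le2^{1-3h}$. □

Next, we produce the $\xi_i$ from a linear system with small coefficients. Although they can have about $m\log m$ bits, $O(m)$ unknowns suffice. That small systems can force numbers of this length is known from [1,12]; here a Hadamard matrix does it directly.

Let $H$ be a $d\times d$ Hadamard matrix, so that $H^TH=dI$. Arrange the binary digits of $\xi_i$ in vectors $\eta_{i1},\dots,\eta_{ip}\in\{0,1\}^d$, so that
$$\xi_i=\sum_{j=1}^p\sum_{l=1}^d(\eta_{ij})_l\,2^{j-1-pl}.$$
Put $\eta_{ij}=0$ for $j>p$. Consider the following system in unknowns $g,g'\in\mathbb R^d$ and $v_{ij}$, where $v_{i0}$ stands for zero:
$$\begin{aligned}
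g_1&=1,\\
g'-Hg&=0,\\
(H^Tg')_l-g_{l-1}&=0&&(2\le l\le d),\\
2v_{ij}-v_{i,j-1}-\eta_{ij}^Tg&=0&&(1\le i\le2\ell,\ 1\le j\le p+2\ell).
\end{aligned}$$
Its matrix $A$ is square, has entries in $\{0,\pm1,2\}$, and has order $k=2d+2\ell(p+2\ell)\le3m$. We use $(i,j)$ to index both the unknown $v_{ij}$ and its equation. The $4h$ rows $(i,j)$ with $j>p$ are called *halving rows*.

**Lemma 4.** *We have $\|w\|_\infty\le(3d+1)\|Aw\|_\infty$ for all $w\in\mathbb R^k$. The unique solution $\alpha$ of the system lies in $2^{-L-2\ell}\mathbb Z^k$ and satisfies $\alpha_{ij}=2^{p-j}\xi_i$ for $j\ge p$.*

**Proof.** Replace the right-hand sides by arbitrary numbers in $[-1,1]$. Any solution then has $|g_1|\le1$ and $d|g_l|\le|g_{l-1}|+d+1$, so $|g_l|\le3$ for all $l$. It follows that $|g'_l|\le3d+1$ and, by induction on $j$, that $|v_{ij}|\le3d+1$. This proves the first statement.

With the original right-hand sides, $g_l=d^{1-l}$. The remaining claims follow by solving the recurrence for $v_{ij}$. □

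We turn to $\beta$. Call $\tau\in\mathbb R^h$ *spread* if $\mathrm{dist}(w^T\tau,\mathbb Z)\ge2^{-3h}$ for all non-zero $w\in\{0,\pm1\}^h$.

**Lemma 5.** *There are an absolute constant $\kappa\in(0,1)$ and a vector $a\in\mathbb Z^m$ with $\|a\|_\infty<Q/2$ such that:*

(a) $\sum_j\sin^2(2\pi ra_j/Q)\ge m/4$ *for* $r=1,\dots,Q-1$;

(b) $\|N-\tau a^T\|_*>\kappa m^{3/2}$ *for every spread $\tau$ and every $N\in\mathbb Z^{h\times m}$.*

**Proof.** Draw the $a_j$ independently and uniformly from the $Q$ admissible integers. Each term in (a) has mean $1/2$. By Hoeffding's inequality, (a) fails with probability at most $Qe^{-m/8}=o(1)$.

For (b), fix a spread $\tau$ and any $\theta\in\mathbb R^h$, and form the Riesz product
$$\Pi(t)=\prod_{i=1}^h\Big(1+\tfrac12\cos2\pi(t\tau_i+\theta_i)\Big).$$
Its expansion in exponentials has one term of frequency $w^T\tau$ for each $w\in\{0,\pm1\}^h$. The term for $w=0$ is 1, and the moduli of the coefficients sum to $(3/2)^h$. For $w\ne0$, summing a geometric series shows that the mean of $\exp(2\pi\mathrm i\,a_jw^T\tau)$ has modulus at most $2^{3h}/Q\le2^{-h}$. Hence $\mathbb E\,\Pi(a_j)\le2$.

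On the other hand, $1+\frac12\cos2\pi t\ge\frac32\exp(-14\,\mathrm{dist}(t,\mathbb Z)^2)$ for all $t$, and $\frac32e^{-14/450}>\sqrt2$. Markov's inequality therefore gives
$$\Pr\big[\mathrm{dist}(a_j\tau+\theta,\mathbb Z^h)^2\le h/450\big]\le2^{1-h/2},\tag{5}$$
where the distance is Euclidean.

Only $\tau$ modulo $\mathbb Z^h$ matters. Divide $[0,1)^h$ into cubes of side $1/(30Q)$, and select one spread vector from each cube that contains one. At most $2^{4h^2+O(h)}$ vectors are selected. Replacing $\tau$ by the vector selected from its cube changes each entry of $\tau a^T$ by at most $1/60$. Also, by Theorem 2(b), if $\kappa$ is small enough then the matrices of nuclear norm at most $\kappa m^{3/2}$ are covered by $2^{h^2}$ Frobenius balls of radius $\sqrt{hm}/60$.

If (b) fails, there are thus a selected $\tau$ and a ball centre $M$ such that $\tau a^T+M$ is within Frobenius distance $\sqrt{hm}/30$ of an integer matrix. At least half of its columns are then within squared distance $h/450$ of $\mathbb Z^h$. For fixed $\tau$ and $M$ the columns are independent, so by (5) this has probability at most
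$$2^m(2^{1-h/2})^{m/2}=2^{-12.5h^2+O(h)}.$$
A union bound shows that (b) fails with probability $o(1)$. □

Fix such a vector $a$, and put
$$\beta=2a/Q,\qquad C=\{y\in\{\pm1\}^m:\ a^Ty\equiv0\pmod Q\}.$$
For $y\in C$, the number $\beta^Ty$ is an even integer in $[-m,m]$. The last lemma of this section says that, as far as quadratic polynomials are concerned, $C$ behaves like the whole cube.

**Lemma 6.** *The set $C$ is non-empty. Let $\psi(\zeta,y)$ be a multilinear polynomial of degree at most two that is non-negative on $\{\pm1\}^{4h}\times C$, and let $\bar\psi$ be its mean on that set. Then each coefficient of $\psi$ has absolute value at most $64\bar\psi$, and the matrix of coefficients of the monomials $\zeta_iy_j$ has nuclear norm at most $64\bar\psi$.*

**Proof.** Suppose that all the variables are independent signs with means in $[-\frac12,\frac12]$. For a monomial $\mu$ of degree at most two,
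$$Q\,\mathbb E[\mu\,1_{y\in C}]=\mathbb E\mu+\sum_{r=1}^{Q-1}\mathbb E\big[\mu\exp(2\pi\mathrm i\,r\,a^Ty/Q)\big].$$
Each $y_j$ that does not occur in $\mu$ contributes to the $r$th term a factor of modulus at most $(1-\frac34\sin^2(2\pi ra_j/Q))^{1/2}$. By Lemma 5(a), the sum has modulus at most $Q\exp(-\frac38(\frac m4-2))\le e^{-h}$. Taking $\mu=1$ shows that $C$ is non-empty. It also follows that conditioning on $y\in C$ changes $\mathbb E\mu$ by at most $3e^{-h}$.

Let $\psi_0$ be the constant term of $\psi$, and let $\Sigma$ be the sum of the absolute values of the other coefficients. We conclude that
$$|\bar\psi-\psi_0|\le3e^{-h}\Sigma\qquad\text{and}\qquad\mathbb E\psi\ge-3e^{-h}\Sigma,\tag{6}$$
where the second inequality holds for every product distribution as above, and so for every mixture of them.

Number the variables from 1 to $4h+m$, with linear coefficients $\psi_i$ and quadratic coefficients $\psi_{ij}$. Let $\Psi$ be the symmetric matrix with an extra index 0, zero diagonal, $\Psi_{0i}=\psi_i/2$ and $\Psi_{ij}=\psi_{ij}/4$. Choose a symmetric $M$ with $\|M\|\le1$ and $\langle\Psi,M\rangle=\|\Psi\|_*$. Let $W$ be $-M/4$ with its diagonal set to zero, so that $\|W\|\le1/2$.

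Draw signs $\chi_i$ as in Theorem 3, and then draw the variables independently, the $i$th with mean $\chi_0\chi_i/2$. For this mixture,
$$\mathbb E\psi=\psi_0+\tfrac12\langle\Psi,W\rangle=\psi_0-\tfrac18\|\Psi\|_*.$$
Since $\Sigma=O(m^2)\|\Psi\|_*$, (6) yields $\|\Psi\|_*\le16\bar\psi$, and then $|\psi_0|\le2\bar\psi$. Passing to a submatrix does not increase the nuclear norm, so both claims follow. □

## 5. On gap inequalities of large rank

We now define the inequality. A *register* is a set of vertices, and its *value* is the sum of their signs $z_i$. We use the following disjoint sets of vertices:

- three single vertices, with signs $z_0,s_1,s_2$;
- $k$ registers of size 2, with values $\omega=(\omega_1,\dots,\omega_k)$;
- $k$ registers of size 10, with values $u=(u_1,\dots,u_k)$;
- $m$ registers of size 1, with values $y=(y_1,\dots,y_m)$;
- a register of size $m$ with value $V$, and one of size $q=m+3$ with value $U$;
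- for each vertex $i$ in a $u$-register or a $y$-register, a *copy* $i'$ and a *helper* $i''$.

This makes $32k+5m+6\le102m$ vertices. Let $n\ge102m$, and call the remaining vertices *spare*. Write $\tilde u$ and $\tilde y$ for the values of the copied registers. Consider the homogeneous integer equations
$$u=A^T\omega,\qquad2a^Ty=QV,\qquad s+z_i+z_{i'}=2z_{i''}+z_0,\tag{7}$$
where the last is imposed with $s=s_1$ for each vertex $i$ in a $u$-register, and with $s=s_2$ for each vertex $i$ in a $y$-register. When $z_0=1$, the last equation holds precisely when
$$z_{i'}=sz_i,\qquad z_{i''}=(s+z_i+sz_i-1)/2.\tag{8}$$

Put $G=2^{L+2\ell}Q$. By Lemma 4, there is an integer vector $b^0$ such that
$$(b^0)^Tz=G\,(\alpha^T\tilde u+\beta^T\tilde y-U).$$
Write the equations (7) as $(b^r)^Tz=0$ for $r=1,2,\dots$, and define
$$b=\sum_{r\ge0}E^rb^r,\qquad\text{where } E=G+\sum_{r\ge0}\|b^r\|_1.$$

We also need a random solution $z$ of (7). Set $z_0$ and the spare vertices to 1, and make the following independent choices.

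- The signs $s_1,s_2$, and an auxiliary sign $s_3$, are uniform.
- The vector $y$ is uniform in $C$.
- On the halving rows, $\omega$ equals $2\zeta$, with $\zeta$ uniform in $\{\pm1\}^{4h}$.
- The remaining part $\omega^0$ of $\omega$ is zero with probability $1/2$. Otherwise, it is twice a uniformly chosen coordinate unit vector.

Then put
$$u=A^T\omega,\qquad V=\beta^Ty,\qquad U=s_1\alpha^Tu+s_2\beta^Ty-s_3.\tag{9}$$
These values are attainable. Indeed, each $u_i$ is even, the halving rows contribute at most 6 to $|u_i|$, and $\omega^0$ contributes at most 4. Moreover, $\alpha^Tu=(A\alpha)^T\omega=\omega_1$, so $U$ is odd and $|U|\le q$. Give the registers independent sign patterns, each uniform among those with the prescribed value, and complete $z$ using (8).

**Lemma 7.** *We have $\gamma(b)=G$, and the random vector $z$ always satisfies $|b^Tz|=G$.*

**Proof.** Take any sign vector, with $z_0=1$ without loss of generality. If it violates (7), let $r$ be the last violated equation. Then
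$$|b^Tz|\ge E^r-E^{r-1}\sum_{r'<r}\|b^{r'}\|_1\ge G.$$
If it satisfies (7), then $\tilde u=s_1u$ and $\tilde y=s_2y$, so $b^Tz=G(s_1\omega_1+s_2V-U)$. This is an odd multiple of $G$. For the random vector, it equals $Gs_3$. □

Let $\bar x=\mathbb E\,x(z)$. Obtain $x^\varepsilon$ from $\bar x$ by adding $\varepsilon/(2q(q-1))$ to each coordinate whose two vertices lie in the $U$-register.

**Lemma 8.** *For $0<\varepsilon\le1/2$, the point $x^\varepsilon$ lies in $P$ and violates the gap inequality of $b$.*

**Proof.** The matrix of $x^\varepsilon$ is $\bar X-\varepsilon D$. Here $\bar X=\mathbb E\,zz^T$, and $D$ has entry $1/(q(q-1))$ for distinct vertices of the $U$-register and is zero elsewhere. Let $\iota$ be the incidence vector of that register divided by $q$. Then $D\preceq2\iota\iota^T$.

For any $w\in\mathbb R^n$, the conditional mean of $w^Tz$ given $(s_1,s_2,s_3,\omega,y)$ is $-s_3w^T\iota$ plus a term that does not depend on $s_3$. Hence $\mathbb E(w^Tz)^2\ge(w^T\iota)^2$. This gives $\bar X\succeq\iota\iota^T\succeq\varepsilon D$.

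Finally, $b$ equals $-G$ on the $U$-register, so $b^T(\bar X-\varepsilon D)b=(1-\varepsilon)G^2$. □

For an integer vector $c$, let $c_0$ be the maximum of $c^Tx$ on $\mathrm{CUT}_n$. Define the *slack* $\mathrm{sl}(c)=c_0-c^T\bar x$, and define $\lambda(c)$ by
$$c^Tx^\varepsilon=c_0-\mathrm{sl}(c)+\varepsilon\lambda(c).\tag{10}$$
Put
$$S=\kappa m^{3/2}/6000,\qquad\Lambda_0=2^{2\ell}Q/320,\qquad\Lambda_1=2^{L-4h}\Lambda_0.$$
The next lemma is the heart of the argument.

**Lemma 9.** *If $c$ is an integer vector with $\Lambda_0\le\lambda(c)\le\Lambda_1$, then $\mathrm{sl}(c)\ge S$.*

**Proof.** Suppose that $\mathrm{sl}(c)<S$, and write $\lambda=\lambda(c)$. The function $\varphi(z)=c_0-c^Tx(z)$ is non-negative and has mean less than $S$. Its coefficient of $z_iz_j$ is $c_{ij}/2$.

*Step 1: averaging over the sign patterns.* Let $\Phi$ be the conditional mean of $\varphi$ given $(s_1,s_2,s_3,\omega,y)$. Group each register with its copies and helpers. Different groups are conditionally independent. In the group of $u_i$, the conditional mean of a vertex is one of
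$$u_i/10,\qquad s_1u_i/10,\qquad(s_1-1)/2+(1+s_1)u_i/20.$$
In the group of $y_j$, it is $y_j$, $s_2y_j$ or $(s_2-1)/2+(1+s_2)y_j/2$. In any other register, it is the value divided by the size.

For distinct vertices of a register of size $r$ and value $v$, the product of the signs has mean $(v^2-r)/(r(r-1))$. By (8), the mean of any product within one group is therefore a polynomial of degree at most two in the value, involving at most one of $s_1,s_2$. In particular, the coefficient of $U^2$ in $\Phi$ is $\lambda$.

Consequently, there are real vectors $f,f'$ and a matrix $B$, with $80B$ integral, such that
$$\Phi=s_1s_2\,u^TBy-s_1U(f+2\lambda\alpha)^Tu-s_2U(f'+2\lambda\beta)^Ty+\lambda U^2+\Phi_0.$$
The remainder $\Phi_0$ is a linear combination of two kinds of term:

- $U$ multiplied by one of $1,s_1,s_2,\omega_i,u_i,y_j,V$;
- a monomial of degree at most two in $(\omega,u,y,V)$, multiplied by $1$, $s_1$, $s_2$ or $s_1s_2$, where $s_1s_2$ occurs only with degree at most one.

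Substitute (9) and reduce using $s_i^2=1$. The coefficients of $s_1s_2$, $s_1s_3$ and $s_2s_3$ are, respectively,
$$\omega^TARy+\text{affine terms},\qquad\omega^TAf+\text{constant},\qquad f'^Ty+\text{constant},\tag{11}$$
where the matrix $R$ is defined by
$$B=(2\lambda\alpha+f)\beta^T+\alpha f'^T+R.\tag{12}$$

*Step 2: bounding $R$, $f$ and $f'$.* For each fixed value of $(s_1,s_2,s_3,\omega^0)$, the function $\Phi$ is a polynomial of degree at most two in $(\zeta,y)$. After squares are replaced by 1, Lemma 6 applies to it. Each such value has probability at least $1/(16k)$, so the corresponding mean is at most $16kS$. Hence $|\Phi|\le m^{O(1)}$ for all sign vectors $\zeta$ and $y$, including those with $y\notin C$.

The functions in (11) are averages of $\pm\Phi$, so they obey the same bound. For each coordinate, there are two possible vectors $\omega$ that differ in that coordinate only, by 2 or 4. Taking differences in one coordinate of $\omega$, of $y$, or of both, we find that the entries of $Af$, $f'$ and $AR$ are at most $m^{O(1)}$ in absolute value. By Lemma 4, so are those of $f$ and $R$.

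Let $Y$ consist of the halving rows of $AR$. When $\omega^0=0$, the first function in (11) has bilinear part $2\zeta^TYy$. Since $\mathbb E[\varphi\mid\omega^0=0]\le2S$, Lemma 6 and the triangle inequality give
$$\|Y\|_*\le64S.\tag{13}$$

*Step 3: the contradiction.* Apply Lemma 3 with $\rho=\lambda/\Lambda_0$ to obtain $I$. Let $J$ be the set of the $h$ indices $(i,j)$ with $i\in I$ and $p+\ell<j\le p+2\ell$. Restricting (12) to these rows gives
$$80B_J-\tau a^T=80(R_J+\alpha_Jf'^T),\qquad\text{where }\tau=\frac{160}{Q}(2\lambda\alpha_J+f_J).\tag{14}$$

By Lemma 4, the entries of $320\lambda\alpha_J/Q$ are the numbers $2^r\rho\xi_i$ with $i\in I$ and $0\le r<\ell$. A non-trivial combination of them with coefficients in $\{0,\pm1\}$ has the form appearing in (4), with $\nu\ne0$. The term $160f_J/Q$ changes such a combination by at most $m^{O(1)}2^{-4h}\le2^{-3h}$. So $\tau$ is spread.

For $j>p$, the rows of $R$ satisfy $2R_{(i,j)}-R_{(i,j-1)}=Y_{(i,j)}$, and therefore
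$$R_{(i,j)}=2^{p-j}R_{(i,p)}+\sum_{r=0}^{j-p-1}2^{-r-1}Y_{(i,j-r)}.$$
Shifting and deleting rows do not increase the nuclear norm. So the sums on the right form a matrix of nuclear norm at most $\|Y\|_*$. On $J$, both the first terms on the right and the matrix $\alpha_Jf'^T$ have entries of absolute value at most $2^{-\ell}m^{O(1)}$. Together they have nuclear norm at most 1 when $\ell$ is large.

By (13) and (14),
$$\|80B_J-\tau a^T\|_*\le80(64S+1)<\kappa m^{3/2}.$$
This contradicts Lemma 5(b). □

We can now prove the lower bound. As in Rothvoß and Sanità [16], we follow a point along a line segment and show that each round moves it only a little.

**Theorem 6.** *For all sufficiently large $n$ and all $\Gamma$ with $2^n\le\Gamma\le n^n$, there is a vector $b\in\mathbb Z^n$ with $\gamma(b)\le\Gamma$ whose gap inequality has rank $\Omega(n^{3/2}\log\Gamma)$.*

**Proof.** Take the largest $\ell$ with $102m\le n$, so that $m=\Theta(n)$. Take the largest power of two $d\le m$ with $L=d\log d\le\frac12\log\Gamma$. Then either $d>m/2$ or $L\ge\frac18\log\Gamma$. In both cases (3) holds and $L=\Omega(\log\Gamma)$. For the vector $b$ constructed above, Lemma 7 gives $\gamma(b)=G\le2^{2L}\le\Gamma$.

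Put
$$\varepsilon_t=\frac{S}{2\Lambda_0}\Big(1+\frac1S\Big)^{-t}.$$
We claim that $x^{\varepsilon_t}\in P^{(t)}$ as long as $\varepsilon_t\ge S/\Lambda_1$. For $t=0$, this is Lemma 8. Assume it for $t-1$. Then $x^{\varepsilon_t}\in P^{(t-1)}$ by convexity. Let $c$ be an integer vector, with $\lambda=\lambda(c)$. We must show that
$$c^Tx^{\varepsilon_t}\le\big\lfloor\max\{c^Tx:x\in P^{(t-1)}\}\big\rfloor.\tag{15}$$
If $\mathrm{sl}(c)\ge\varepsilon_t\lambda$, then the left-hand side is at most $c_0$ by (10), and (15) holds. So assume that $\mathrm{sl}(c)<\varepsilon_t\lambda$. In particular, $\lambda>0$.

If $\lambda<\Lambda_0$, then Lemma 9 applied to $\lceil\Lambda_0/\lambda\rceil c$ gives $\mathrm{sl}(c)\ge S\lambda/(2\Lambda_0)\ge\varepsilon_t\lambda$, which is impossible. If $\Lambda_0\le\lambda\le\Lambda_1$, then $\varepsilon_t\lambda>\mathrm{sl}(c)\ge S$. If $\lambda>\Lambda_1$, then again $\varepsilon_t\lambda>S$. Thus
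$$c^Tx^{\varepsilon_{t-1}}-c^Tx^{\varepsilon_t}=\varepsilon_t\lambda/S>1,$$
which proves (15) and the claim.

We have $\varepsilon_t\ge S/\Lambda_1$ whenever $t\le S\ln(\Lambda_1/(2\Lambda_0))$. By Lemma 8, the gap inequality therefore has rank at least
$$S(L-4h-1)\ln2\ge SL/2=\Omega(n^{3/2}\log\Gamma).\qquad\square$$

Theorems 5 and 6 together give (1). The bound for the whole class is insensitive to the starting relaxation.

**Corollary 1.** *Let $K$ be defined by the psd inequalities, by the rounded psd inequalities, or by the triangle inequalities. The least $t$ such that all gap inequalities hold on $K^{(t)}$ is $\Theta(n^{5/2}\log n)$.*

**Proof.** In each case $K\supseteq P^{(1)}$, so the lower bound follows from Theorem 6. Given Theorem 5, it suffices to prove the upper bound for $K=\mathrm{MET}_n$.

Any rounding error $c-w$ with entries in $[-1,1]$ varies by at most $n^2$ over the unit cube. The proof of Lemma 2 then shows that every excess is halved in $O(n^2)$ rounds. After $O(n^2\log n)$ rounds, all vectors with entries in $[-1,1]$ have excess at most 1. From then on, the rounding error chosen in Lemma 2 varies by at most $\Delta+2$ over the current relaxation, so each halving takes $O(n^{3/2})$ rounds. Now use Theorem 4, as in the proof of Theorem 5. □

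We also obtain an unconditional form of the two conditional theorems of [11].

**Corollary 2.** *There is a constant $\delta>0$ such that, for all large $n$, some gap inequality is not implied by the following inequalities taken together: the psd and rounded psd inequalities, the gap inequalities with gap at most $n^{\delta n}$, and all valid inequalities with integer coefficients of absolute value at most $n^{\delta n}$.*

**Proof.** By Lemma 2 and Theorem 5, all the listed inequalities hold on $P^{(t)}$ for some $t=O((\delta n+1)n^{3/2}\log n)$. For small $\delta$, the inequality of Theorem 6 with $\Gamma=n^n$ does not. □

Two questions remain. First, our bounds match only when gaps of exponential size are allowed. The bound of Theorem 5 is not tight for very small gaps, since Lemma 1 gives rank $O(n+\gamma(b)^2)$, and the correct order in the intermediate range is not determined here. Second, the numbers in Lemmas 3 and 5 were chosen at random. It would be interesting to have an explicit family of gap inequalities of rank $\Omega(n^{5/2}\log n)$.
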